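\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Reg}{\mathrm{Regret}(T)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Logarithmic Communication in Misspecified Federated Reinforcement Learning with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study federated online reinforcement learning when the environment is only $\xi$-close to a $d$-dimensional linear Markov decision process. With $M$ agents, $T$ episodes per agent and horizon $H$, the recent Fed-LSVI algorithm has communication cost logarithmic in $T$, and its regret bound contains the term $d\cdot\xi H^2MT$. We show that a polynomial factor in this term is a consequence of limited communication. For problems with $A\le d$ actions, reducing the factor to $\alpha$ forces either the number of bits per agent or the coefficient of the $\sqrt{MT}$ regret term to be $d^{\Omega(\log A/\log\alpha)}$. The bound holds for arbitrary interactive protocols and identical agents. For the two-step problems that correspond to contextual bandits, we match it up to the constant in the exponent by exchanging higher-order moments. On the same problems, sharing raw trajectories gives a constant factor with a polynomial coefficient, and there are parameters for which matching that regret requires communication nearly linear in $MT$. Thus, under misspecification, replacing trajectories by short summaries has an unavoidable statistical cost.
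\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in large state spaces relies on function approximation, and the linear Markov decision process (MDP) is its standard theoretical model \citep{jin2020}. Since real environments are rarely exactly linear, a useful guarantee must also say what happens when the model is wrong by a small amount $\xi$. Such an error can change the value of a policy by order $\xi H^2$, where $H$ is the horizon. Regret bounds typically lose a multiple of this quantity in each episode. We call the multiple the \emph{amplification factor}.

In federated RL, $M$ agents each play $T$ episodes and learn together through a server. \citet{liang2026} recently proposed Fed-LSVI, in which agents upload Gram matrices and response vectors in place of trajectories. For $T\ge Md$, it has regret
\begin{equation}\label{eq:source}
\widetilde{\mathcal O}\bigl(\sqrt{Md^3H^4T}+d\cdot\xi H^2MT\bigr)
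\end{equation}
and transmits $\mathrm{poly}(M,d,H)\log T$ scalars. This matches the guarantees of earlier cooperative algorithms \citep{min2023,hsu2024}, which suggests that nothing is lost by compressing the data.

However, the factor $d$ in \eqref{eq:source} is not explained by any known obstruction when the action set is small. The lower bounds of \citet{du2020} and \citet{lattimore2020} need more actions than the learner can afford to try. With few actions, a single learner in a contextual bandit can avoid amplification altogether, by evaluating every linear policy on its stored data \citep{auer2002}. A federated server does not have these data. This leads to the following question:

\begin{center}
\textit{How small can the amplification factor be when agents exchange only short summaries?}
\end{center}

A lower bound faces two difficulties. First, the environment is uniformly close to a model with only $d$ parameters, and a few moments would normally determine these parameters. The misspecification must hide them from every short summary, even though it is much smaller than the advantage of the best action. Second, the data are collected adaptively. Agents may divide the search among themselves and change their sampling after each message, so bounds for fixed data sets do not apply directly.

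We answer the question up to constants in the exponent, with the upper bounds restricted to contextual-bandit problems. Let $A\le d$ be the number of actions. Our contributions are as follows.

\textbf{Lower Bound.}
For every $H\ge2$ we construct instances on which regret below $\alpha\xi H^2MT$ requires
\[
M\cdot\min\bigl\{T,\ d^{\Omega(\log A/\log\alpha)}\bigr\}
\]
bits, up to a factor $d^2H^2\cdot\xi^2MT$ and logarithms, provided that there are enough agents (Theorem~\ref{thm:lower}). In particular, for $A=d$, the factor $d$ in \eqref{eq:source} cannot be replaced by $d^{o(1)}$. This remains true if the first term of \eqref{eq:source} and the communication cost are both multiplied by any polynomial in $d$.

\textbf{Upper Bounds.}
For two-step problems with one decision, we give an algorithm that uploads moments of order $p$. It has amplification factor $\mathcal O(A^{1/p})$ and uses $d^{\mathcal O(p)}\mathrm{polylog}(MT)$ bits per agent (Theorem~\ref{thm:upper}). A variant that uploads trajectories has a constant factor and polynomial lower-order terms (Theorem~\ref{thm:raw}). Hence the lower bound is caused by communication and not by a shortage of samples.

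\textbf{Communication Cost.}
On these problems, amplification factor $\alpha$ costs $d^{\Theta(\log A/\log\alpha)}$ (Theorem~\ref{thm:trade}). For $A=d$, the factor $d^{1/p}$ costs $d^{\Theta(p)}$, and a constant factor costs $d^{\Theta(\log d)}$.

\section{Related Work}

\textbf{Misspecified Linear Models.}
\citet{jin2020} obtained amplification factor $\widetilde{\mathcal O}(d)$ for linear MDPs, and \citet{zanette2020} obtained $\widetilde{\mathcal O}(\sqrt d)$. The order $\sqrt d$ is necessary, up to logarithms, for very large action sets \citep{du2020,lattimore2020}. For contextual bandits, least squares gives the factor $\sqrt A$ \citep{foster2020}, and EXP4 over a cover of the linear policies gives a constant \citep{auer2002}. \citet{amortila2024} remove amplification under covariate shift by testing candidates where they disagree, in the spirit of minimum-distance estimation \citep{yatracos1985}. Theorem~\ref{thm:raw} adapts this known idea to parallel agents and serves only as a benchmark. None of these works limits communication.

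\textbf{Communication in Federated Bandits and RL.}
Known lower bounds include $\Omega(dM)$ messages for linear MDPs \citep{min2023}, $\Omega(dM)$ bits for linear contextual bandits \citep{amani2023}, and $\Omega(d\log T)$ bits for linear bandits \citep{salgia2023}. \citet{salgia2024} treat tabular $Q$-learning. These bounds concern well-specified models, and those for linear models lie below the cost of Fed-LSVI. We know of no earlier lower bound that relates communication to the amplification factor.

\textbf{Distributed Inference.}
\citet{kane2019} showed that agnostic classification of adversarially split samples needs far more communication than realizable classification. In our setting the agents are identical, the model error is uniformly small, and a polynomial approximation factor is allowed. Our transcript argument builds on work on distributed detection \citep{shamir2014,braverman2016,dagan2018}, and on the observation that few bits reveal little about a sub-Gaussian score \citep{barnes2020}. The link between statistical queries and communication is developed by \citet{steinhardt2016}.

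\textbf{Other Techniques.}
Hiding a parameter by cancelling low-order moments is standard in lower bounds for communication and statistical queries \citep{sherstov2011,dks2017}. The closest such result that we know concerns noisy multiclass classification \citep{dmrt2025}. Our algorithm uses the shallow-cut ellipsoid method, as does the contextual pricing algorithm of \citet{cohen2020}, and a standard distributed counter \citep{cormode2011}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Episodic Markov Decision Processes.}
The state space is $\mathcal X$, the action set is $[A]=\{1,\dots,A\}$, and the horizon is $H$. Agent $m\in[M]$ has transition kernels $\PP_{m,h}$, deterministic rewards $r_{m,h}\in[0,1]$, and optimal value function $V^\star_{m,h}$. The agents play $T$ episodes in parallel. Initial states may depend arbitrarily on earlier episodes. If $r_h^{m,t}$ denotes the reward of agent $m$ at step $h$ of episode $t$, then
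\[
\Reg=\E\sum_{t=1}^T\sum_{m=1}^M\Bigl(V^\star_{m,1}(x_1^{m,t})-\sum_{h=1}^Hr_h^{m,t}\Bigr).
\]
Logarithms are natural unless a base is shown.

\paragraph{Approximately Linear MDPs.}
We use the misspecified setting of \citet{liang2026}, with the usual normalization of the measures. The feature map $\phi:\mathcal X\times[A]\to\mathbb R^d$ is known, and $\|\phi\|\le1$.

\begin{definition}[Misspecified Setting]\label{def:mis}
An instance is \emph{$\xi$-approximately linear} if there are vectors $\theta_h$ and vectors of signed measures $\mu_h$ such that, for all $m,h,x,a$,
\[
\bigl\|\PP_{m,h}(\cdot\mid x,a)-\ip{\phi(x,a)}{\mu_h}\bigr\|_{\rm TV}\le\xi,
\qquad
\bigl|r_{m,h}(x,a)-\ip{\phi(x,a)}{\theta_h}\bigr|\le\xi .
\]
Here $\|\nu\|_{\rm TV}=|\nu|(\mathcal X)$, $\|\theta_h\|\le\sqrt d$, and $\|\int v\,d\mu_h\|\le\sqrt d$ for all $v:\mathcal X\to[0,1]$. The instance is \emph{single-decision} if $H=2$ and $r_{m,2}(x,a)$ does not depend on $a$.
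\end{definition}

Single-decision instances are the contextual bandits of this model. The second step supplies the noise.

\paragraph{Federated Algorithms.}
Before each step, the parties may hold any number of exchanges. In an exchange, each agent may send a binary string to the server, and the server may send one to each agent. The conversation stops at the first exchange in which nobody speaks, and silence is free. Every party knows $(\phi,M,T,H,\xi)$ and may use unlimited computation, shared or private randomness, and all of its own observations. Agents need not follow a common policy.

The \emph{communication cost} is the largest total number of bits sent in any run. We count bits because one unrestricted real number can encode a whole data set. A protocol stated in scalars is covered once its precision is fixed.

\section{Instance and Algorithm Design}

\subsection{The Hard Instances}\label{sec:hard}

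Fix $A\le d$ and $\alpha\ge2$, and set
\begin{equation}\label{eq:params}
s=\lceil\log_2(320\alpha)\rceil,\quad
\ell=\Bigl\lfloor\frac{\log A}{200}\Bigr\rfloor,\quad
q=\lceil d^{1/(6s)}\rceil,\quad n=\ell q,\quad R=\binom ns .
\end{equation}
We will assume $s\le\ell$. A \emph{word} is an element of $\Omega=\mathbb Z_{q+1}^n$. Each instance is indexed by a secret word $\vartheta$, and each action carries a word $z$. Let $Z(z,\vartheta)$ be the number of positions at which the two words agree. For a uniform $z$, it equals $j$ with probability $P_j=\binom njq^{n-j}(q+1)^{-n}$.

\paragraph{The Linear Model.}
Let $\psi(z)$ have one coordinate for each pair $(I,b)$ with $I\subseteq[n]$, $|I|=s$ and $b\in\mathbb Z_{q+1}^I$. The coordinate is $1$ if $z_I=b$ and $0$ otherwise. Then $\|\psi(z)\|^2=R$ and $\ip{\psi(z)}{\psi(\vartheta)}=\binom{Z(z,\vartheta)}s$. Hence $F(Z(z,\vartheta))$ is linear in $\psi(z)$, where
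\[
F(j)=\binom js\Big/\binom{24\ell}s .
\]

\paragraph{The Misspecification.}
Let $\lambda_0,\dots,\lambda_{\ell-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,\ell-1$. Define
\begin{equation}\label{eq:g}
g(j)=\begin{cases}
F(j),& j\ge24\ell,\\
0,&\ell\le j<24\ell,\\
-P_j^{-1}\sum_{i=24\ell}^nP_iF(i)\lambda_j(i),& j<\ell,
\end{cases}
\qquad g_z(\vartheta)=g(Z(z,\vartheta)).
\end{equation}
The function $g$ keeps the rare large values of $F$. It changes the common values by at most $1$, in such a way that all moments of order below $\ell$ cancel. As a result, the signal is spread over at least $q^\ell$ orthogonal directions, although $F$ needs only $q^{\mathcal O(s)}$ features.

\paragraph{The MDP.}
The states are the \emph{contexts} $x=(z_1,\dots,z_A)\in\Omega^A$ and two absorbing states $x_+$ and $x_-$. The reward is $1$ at $x_+$ and $0$ elsewhere. After action $a$ in context $x$, the next state is
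\begin{equation}\label{eq:mdp}
x_\pm\ \text{ with probability }\ \frac{1\pm H\xi\,g_{z_a}(\vartheta)}{2H},
\end{equation}
and it is a fresh uniform context with the remaining probability $1-1/H$. Initial states are independent uniform contexts. All agents face the same MDP, which we call $\mathcal M_\vartheta$. The features, padded with zeros to dimension $d$, are
\[
\phi(x,a)=\tfrac1{\sqrt2}\bigl(1,R^{-1/2}\psi(z_a),0,0\bigr),\quad
\phi(x_+,a)=(0,\mathbf 0,1,0),\quad
\phi(x_-,a)=(0,\mathbf 0,0,1).
\]

\subsection{The Fed-Moments Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is for single-decision instances with $2\le A\le d$. It takes an even order $p\ge2$. Set
\[
N=MT,\quad \iota=\log(3dN),\quad \eta=\frac1{64d^2},\quad
\zeta=4\xi+\frac{\eta^{-p-3}\iota^2}{\sqrt N},\quad W_j=\frac{2^j\zeta}\eta\quad(j\ge0).
\]
If $\zeta\ge1$, the agents play arbitrarily and never communicate. We now assume $\zeta<1$.

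\begin{algorithm}[ht]
\caption{Fed-Moments}\label{alg}
\small
\begin{algorithmic}[1]
\State All parties set $\mathcal E$ to the ball of radius $3\sqrt d$ about the origin.
\While{episodes remain}
\State Agents play the policy defined by $\mathcal E$ and send count signals, until some class $j$ has $M$ signals.
\State The server announces $j$. Agents upload their class-$j$ counts and their parts of \eqref{eq:stats}.
\State If some $u$ passes test \eqref{eq:test}, the server broadcasts $\bar u$ and all parties replace $\mathcal E$ by \eqref{eq:cut}.
\EndWhile
\end{algorithmic}
\end{algorithm}

\paragraph{Local Exploration.}
During a round, all parties hold the same ellipsoid $\mathcal E=\{\hat w+Uv:\|v\|\le1\}$. The \emph{plausible} actions at an initial state $x$ are
\[
\mathcal P(x)=\Bigl\{a:\ \max_{w'\in\mathcal E}\ip{\phi(x,a)}{w'}\ge\max_{a'}\min_{w'\in\mathcal E}\ip{\phi(x,a')}{w'}\Bigr\}.
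\]
The \emph{class} of the episode is the least $j\ge0$ such that $\|U^\top\phi(x,a)\|\le W_j$ for all $a\in\mathcal P(x)$. With probability $\eta$, the policy $\pi$ plays a uniform plausible action. Otherwise it plays a maximizer of $\ip{\phi(x,a)}{\hat w}$, which is also plausible.

\paragraph{Event-Triggered Synchronization.}
The classes have quotas
\[
\nu_0=\lceil\eta^2N/\iota\rceil,\qquad
\nu_j=\bigl\lceil\eta^{-2p-4}\iota/\min\{1,W_j\}^2\bigr\rceil\quad(j\ge1).
\]
An agent sends the signal $j$ whenever its number of class-$j$ episodes in the current round reaches a positive multiple of $\lceil\nu_j/M\rceil$. The round ends after the first episode index at which some class $j$ has at least $M$ signals. Ties between classes are broken arbitrarily.

\paragraph{Summary Statistics.}
Let $i=1,\dots,\nu$ index all episodes of that class in the round. Episode $i$ has initial state $x_i$, first action $a_i$ and total reward $Y_i$. For $a\in\mathcal P(x_i)$, put
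\[
\varphi_{i,a}=U^\top\phi(x_i,a)/W_j,\qquad \hat Y_{i,a}=\mathbf 1\{a_i=a\}\,Y_i/\pi(a\mid x_i).
\]
The statistics are the tensors
\begin{equation}\label{eq:stats}
G=\sum_{i}\sum_{a\in\mathcal P(x_i)}\varphi_{i,a}^{\otimes p},\qquad
b=\sum_{i}\sum_{a\in\mathcal P(x_i)}\bigl(\hat Y_{i,a}-\ip{\phi(x_i,a)}{\hat w}\bigr)\varphi_{i,a}^{\otimes(p-1)} .
\end{equation}
For $p=2$ they are a Gram matrix and a response vector. Agents round their parts finely enough that the sums $\tilde G,\tilde b$ at the server satisfy $\|\tilde G-G\|_F\le\min\{1,1/W_j\}$ and $\|\tilde b-b\|_F\le1$.

\paragra{}\paragraph{Policy Update.}
Write $\tilde G[u]=\ip{\tilde G}{u^{\otimes p}}$ and $\tilde b[u]=\ip{\tilde b}{u^{\otimes(p-1)}}$, and likewise for $G$ and $b$. Define $\gamma(u)\in\mathbb R^d$ by $\ip{\gamma(u)}v=\ip{\tilde G}{u^{\otimes(p-1)}\otimes v}$, and let
\[
\Gamma(u)=\zeta(\nu A)^{1/p}(\tilde G[u]+1)^{1-1/p}+\sigma,\qquad \sigma=\eta^{-2}\sqrt{\nu\iota}.
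\]
The server looks for $u$ with $\|u\|\le1$ such that
\begin{equation}\label{eq:test}
\gamma(u)\ne0\quad\text{and}\quad \tilde b[u]\ge\Gamma(u)-\frac{W_j\|\gamma(u)\|}{8d}.
\end{equation}
If it finds one, it broadcasts a unit vector $\bar u$ within distance $1/(8d)$ of $\gamma(u)/\|\gamma(u)\|$, taken from a fixed net. All parties then make a \emph{cut}, replacing $\mathcal E$ by the ellipsoid
\begin{equation}\label{eq:cut}
\Bigl\{\hat w+Uv:\ \|v\|^2+\tfrac1d\bigl(\ip{\bar u}v-1\bigr)\bigl(\ip{\bar u}v+\tfrac1{4d}\bigr)\le1\Bigr\}.
\end{equation}
If the number of cuts would exceed $12d^2\iota$, the server stops all communication instead.

\section{Theoretical Guarantees}

\subsection{Lower Bound}

We measure the misspecification by $\rho=\xi^2MT$. The second term of \eqref{eq:source} dominates the first when $\rho\ge d$.

\begin{theorem}[Amplification under Limited Communication]\label{thm:lower}
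There are absolute constants $c,C>0$ with the following property. Let $H\ge2$, $\alpha\ge2$ and $\alpha^C\le A\le d$, and put $D=d^{\,c\log A/\log\alpha}$. Suppose that $M\ge C(dH^2\rho)^2$. Then each $\mathcal M_\vartheta$ is $\xi$-approximately linear. For every federated algorithm with communication cost
\begin{equation}\label{eq:budget}
B\le\frac{c\,M\min\{T,D\}}{\rho\,d^2H^2\log^2(9MTH)},
\end{equation}
there is a word $\vartheta$ such that, on $\mathcal M_\vartheta$,
\[
\Reg\ge\alpha\,\xi H^2MT .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It gives $c=10^{-5}$ and $C=4\cdot10^4$, which we have not tried to optimize.

To compare with \eqref{eq:source}, fix $H$ and let $A=d$ grow. Consider any guarantee whose communication cost is polynomial in $(M,d,\log T)$ and whose regret is $\mathrm{poly}(d,\log(MT))\sqrt{MT}+\alpha'\xi H^2MT$ for $T\ge Md$. Choose $\rho$, $M$ and $T$, in this order, to be large enough powers of $d$. Then the first regret term is below $\xi MT$, and \eqref{eq:budget} holds with $\alpha=d^\delta$ for a small enough constant $\delta>0$. Therefore $\alpha'\ge d^\delta-1$.

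\subsection{Upper Bounds}

The next two results allow heterogeneous agents and arbitrary initial states. As in Fed-LSVI, all agents follow one policy within a round.

\begin{theorem}[Regret with Higher-Order Moments]\label{thm:upper}
Let $2\le A\le d$ and let $p\ge2$ be even. On every $\xi$-approximately linear single-decision instance, Algorithm~\ref{alg} has communication cost $\mathcal O(pMd^{p+4}\iota^3)$ and
\[
\Reg=\mathcal O\Bigl(A^{1/p}\xi MT+A^{1/p}(8d)^{2p+6}\iota^2\sqrt{MT}+Md^4\iota^2\Bigr).
\]
\end{theorem}

\begin{theorem}[Regret with Raw Trajectories]\label{thm:raw}
On the same instances, an algorithm that uploads trajectories achieves
\[
\Reg=\mathcal O\bigl(\xi MT+d^{10}\iota^2\sqrt{MT}+Md^4\iota^2\bigr).
\]
\end{theorem}

The hidden constants are absolute, and both proofs are in Appendix~\ref{app:upper}.

\subsection{Communication Cost}

Fix $d$ and $A$. Call an algorithm \emph{$(\alpha,S)$-efficient} if, for all $M,T,\xi$ and all $\xi$-approximately linear single-decision instances,
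\[
\Reg\le\alpha\xi MT+S(\sqrt{MT}+M)\iota^3
\quad\text{and its communication cost is at most } SM^2\iota^3 .
\]
The factor $M^2$ is allowed because it appears in the cost of Fed-LSVI. Let $S^\star(\alpha)$ be the infimum of all $S$ for which such an algorithm exists.

\begin{theorem}[The Cost of a Given Amplification Factor]\label{thm:trade}
There is an absolute constant $C'$ such that, whenever $\alpha\ge C'$ and $\alpha^{C'}\le A\le d$,
\[
S^\star(\alpha)=d^{\,\Theta(\log A/\log\alpha)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:trade}. Without the limit on communication, Theorem~\ref{thm:raw} attains constant $\alpha$ with $S=\mathcal O(d^{10})$.

Theorems~\ref{thm:lower} and~\ref{thm:raw} also show that nearly linear communication can be necessary. Fix an integer $k\ge45$, let $d$ be large, and take
\[
H=2,\qquad A=d,\qquad \rho=d^{21},\qquad M=d^{45},\qquad T=d^k .
\]
Sharing trajectories gives regret $\mathcal O(\xi MT)$ on all single-decision instances. The instances $\mathcal M_\vartheta$ with $H=2$ are of this kind. Theorem~\ref{thm:lower} with $\alpha=d^{c/k}$ has $D=T$. So every algorithm that sends at most $MT^{1-24/k}$ bits has regret at least $d^{c/k}\xi MT$ on one of them.

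\section{Conclusion}

We have shown that logarithmic communication limits robustness to misspecification. The factor $d$ in the guarantee of Fed-LSVI cannot be reduced to $d^{o(1)}$ at polynomial cost, even on problems where a server with the raw data attains a constant factor. For single-decision problems, the cost of amplification factor $\alpha$ is $d^{\Theta(\log A/\log\alpha)}$.

Three questions remain open. The constants in our two exponents are far apart, so we do not identify the best power of $d$ at the exact budget of Fed-LSVI. Our lower bound holds for every horizon, but our upper bounds cover only single-decision problems, and we make no claim about their running time. Finally, the lower bound uses the nonlinearity of the environment, so it does not apply to agents that differ from one another but are each exactly linear.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[Theorem 5.1.1 in \citet{tropp2015}]\label{lem:tropp}
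Let $X_i$ be finitely many independent positive semidefinite random matrices of dimension $k$, with $\|X_i\|\le L$. Then
\[
\E\Bigl\|\sum_iX_i\Bigr\|\le(e-1)\Bigl\|\sum_i\E X_i\Bigr\|+L\log k .
\]
\end{lemma}

\begin{lemma}[Theorem 3.5 in \citet{pinelis1994}]\label{lem:pinelis}
Let $X_1,\dots,X_\nu$ be martingale differences in a Euclidean space, with $\|X_i\|\le L$. Then, for all $x>0$,
\[
\PP\Bigl(\Bigl\|\sum_iX_i\Bigr\|\ge L\sqrt{2\nu x}\Bigr)\le2e^{-x}.
\]
\end{lemma}

\begin{lemma}[Conditional mean of a sub-Gaussian variable]\label{lem:cond}
If $\E e^{\lambda X}\le e^{\lambda^2v/2}$ for all $\lambda>0$ and $\PP(\mathcal R)>0$, then $\E[X\mid\mathcal R]\le\sqrt{2v\log(1/\PP(\mathcal R))}$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $\exp(\lambda\E[X\mid\mathcal R])\le e^{\lambda^2v/2}/\PP(\mathcal R)$. Take logarithms and optimize over $\lambda$.
\end{proof}

\begin{lemma}[Shallow cuts]\label{lem:cut}
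Let $d\ge2$. The ellipsoid \eqref{eq:cut} contains every $\hat w+Uv$ with $\|v\|\le1$ and $\ip{\bar u}v\ge-1/(4d)$. A cut multiplies the volume by at most $e^{-1/(12d)}$, multiplies $\|U\|$ by at most $e^{1/(4d^2)}$, and moves the center by at most $\|U\|$.
\end{lemma}
\begin{proof}
For such $v$ the product in \eqref{eq:cut} is nonpositive, which gives the containment. Now complete the square in $\ip{\bar u}v$. In the $v$-coordinates the new center has norm below $1$. One semi-axis equals $r/\sqrt{1+1/d}$ and the others equal $r$, where $r^2\le1+1/(2d^2)$. The squared volume ratio is therefore at most $\exp(\frac1{2d}-\frac1{d+1})\le e^{-1/(6d)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $c=10^{-5}$ and $C=4\cdot10^4$. In \eqref{eq:params} we have $s\le16\log\alpha$ and $\ell\ge(\log A)/400$. Hence $s\le\ell$ and $q^\ell\ge d^{\ell/(6s)}\ge D$. Put
\[
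\epsilon=H\xi,\qquad \kappa=d\epsilon^2T=dH^2\rho/M .
\]
The assumption on $M$ says that $\kappa\sqrt M\le1/200$. In particular, $\epsilon\sqrt d<1$. Inner products of functions on $\Omega$ refer to the uniform probability measure.

\subsection{Supporting Lemmas}

\begin{lemma}[Validity]\label{lem:valid}
We have $|g-F|\le1$ and $|g|\le\sqrt d$ everywhere, and $|g(j)|\le1$ for $j<24\ell$. Moreover, $\log|\Omega|\le d$, and each $\mathcal M_\vartheta$ is $\xi$-approximately linear in dimension $d$.
\end{lemma}

\begin{lemma}[A good action is usually available]\label{lem:spike}
For every $\vartheta$, a uniform context satisfies $\max_ag_{z_a}(\vartheta)\ge2^s$ with probability at least $0.99$.
\end{lemma}

\begin{lemma}[The signal is spread out]\label{lem:spec}
For every $\chi:\Omega\to\mathbb R$ and a uniform word $z$, we have $\E\ip\chi{g_z}^2\le d\,q^{-\ell}\|\chi\|^2$.
\end{lemma}

To state the last lemma, we generate the interaction as follows. Draw $\vartheta$ uniformly. For each agent $m$ and episode $t$, draw an infinite sequence of uniform contexts and an \emph{exit step} $\tau^{m,t}\ge1$, geometric with success probability $1/H$. Let $\omega$ consist of these contexts, the exit steps, and all random bits of the algorithm. It is independent of $\vartheta$.

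Let $z_a^{m,t}$ be the word of action $a$ at the exit step, and put $f_{m,t,a}=\epsilon g_{z_a^{m,t}}$. Let $a^{m,t}$ be the action taken there. The episode then moves to $x_+$ or $x_-$ according to a sign $y^{m,t}$ with conditional mean $f_{m,t,a^{m,t}}(\vartheta)$. If $\tau^{m,t}>H$, we set $a^{m,t}=1$ and draw the sign without showing it to anyone. This reproduces \eqref{eq:mdp}.

Given $\omega$, the run is a deterministic function of the signs. Write $y^m=(y^{m,t})_{t\le T}$, and let $\Pi$ be the transcript of all messages, including their times. Let $\PP_0$ be the law under which $(\omega,\vartheta)$ is drawn as above and the signs are independent and fair. The true law has density $\prod_mL_m$ with respect to $\PP_0$, where
\[
L_m=\prod_{t=1}^T\bigl(1+y^{m,t}f_{m,t,a^{m,t}}(\vartheta)\bigr).
\qquad\text{We also put}\quad
\delta_m=\E_0[L_m\mid\omega,\vartheta,\Pi]-1 .
\]

\begin{lemma}[No agent detects the signal]\label{lem:view}
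The density of $(\omega,\vartheta,\Pi,y^m)$ with respect to its law under $\PP_0$ is $L_m'=L_m\prod_{m'\ne m}(1+\delta_{m'})$. Under \eqref{eq:budget}, $\PP_0(L_m'<1/4)\le0.08$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Lemma~\ref{lem:valid} shows that the instances are admissible. Actions affect only the sign drawn at the exit step, so an optimal policy maximizes $g_{z_a}(\vartheta)$ in each context. The regret averaged over $\vartheta$ is therefore $\sum_{m,t}\E\Delta_{m,t}$, where
\[
\Delta_{m,t}=\tfrac12(H-\tau^{m,t})_+\Bigl(\max_af_{m,t,a}(\vartheta)-f_{m,t,a^{m,t}}(\vartheta)\Bigr)\ge0 .
\]
This is a function of $(\omega,\vartheta,\Pi,y^m)$, so $\E\Delta_{m,t}=\E_0[\Delta_{m,t}L_m']$. Consider four events under $\PP_0$.
\begin{enumerate}
\item We have $\tau^{m,t}\le H/2$ with probability at least $1-e^{-1/3}>0.28$, since $\lfloor H/2\rfloor\ge H/3$.
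\item We have $\max_af_{m,t,a}(\vartheta)\ge2^s\epsilon$ with probability at least $0.99$, by Lemma~\ref{lem:spike}.
\item The word of the chosen action is independent of $\vartheta$, so its expected number of agreements is $n/(q+1)<\ell$. By Markov's inequality and Lemma~\ref{lem:valid}, $f_{m,t,a^{m,t}}(\vartheta)\le\epsilon$ with probability at least $23/24$.
\item We have $L_m'\ge1/4$ with probability at least $0.92$, by Lemma~\ref{lem:view}.
\end{enumerate}
All four hold together with probability at least $1/10$. Hence
\[
\E\Delta_{m,t}\ge\frac1{10}\cdot\frac14\cdot\frac H4\cdot(2^s-1)\epsilon\ge\frac{2^s}{320}\,\xi H^2\ge\alpha\xi H^2 .
\]
Summing over $m$ and $t$ proves the bound on average over $\vartheta$, and hence for some $\vartheta$.
\end{proof}

\subsection{Proof of Supporting Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
\textbf{Step 1: Dimension.}
Since $\log d\ge200\ell\ge200s$, we have $q\ge48$. Therefore $q+1\le(q-1)^{3/2}\le d^{1/(4s)}$. Also $\ell/s\le(\log d)/(200s)\le0.03\log q$, so $e\ell/s\le q$. It follows that
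\[
R\le(e\ell q/s)^s\le q^{2s}\le\sqrt d,\qquad
\dim\psi=R(q+1)^s\le d^{3/4}\le d-3 .
\]
Finally, $\log|\Omega|=n\log(q+1)\le R(q+1)\le d$.

\textbf{Step 2: Size of the correction.}
Let $j<\ell$ and $i\ge24\ell$, and write $k=i-j>23\ell$. Then
\[
|\lambda_j(i)|=\binom ij\binom{k-1}{\ell-1-j}\le\binom ij2^k,
\qquad
\frac{P_i}{P_j}\binom ij=\binom{n-j}kq^{-k}\le\Bigl(\frac{e\ell}k\Bigr)^k .
\]
Since $F(i)\le2^i\le2^{\ell+k}$ and $4e/23<1/2$, we obtain
\[
|g(j)|\le2^\ell\sum_{k>23\ell}\Bigl(\frac{4e\ell}k\Bigr)^k\le2^{-22\ell}.
\]
We have $0\le F(j)\le1/24$ for $j<\ell$, $0\le F(j)\le1$ for $j<24\ell$, and $F\le R$ everywhere. The stated bounds on $g$ follow. Since $\epsilon\sqrt d<1$, the numbers in \eqref{eq:mdp} are probabilities.

\textbf{Step 3: The linear model.}
Let $\mathsf d_\pm$ be the point masses at $x_\pm$, and let $\mathsf u$ be the uniform law on contexts. Take $\theta_h=(0,\mathbf 0,1,0)$ and
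\[
\mu_h=\Bigl(\sqrt2\bigl[(1-\tfrac1H)\mathsf u+\tfrac1{2H}(\mathsf d_++\mathsf d_-)\bigr],\ \
\xi\sqrt{R/2}\,\tbinom{24\ell}s^{-1}\psi(\vartheta)(\mathsf d_+-\mathsf d_-),\ \ \mathsf d_+,\ \ \mathsf d_-\Bigr).
\]
The rewards and the transitions from $x_\pm$ are represented exactly. At a context, $\ip\phi{\mu_h}$ is the kernel \eqref{eq:mdp} with $F$ in place of $g$. The error in total variation is $\xi|g-F|\le\xi$. For $v$ with values in $[0,1]$, we have $\|\int v\,d\mu_h\|^2\le4+\xi^2R^2/2\le5\le d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
We have $48\ell\le n$ and $g(48\ell)=\prod_{i=0}^{s-1}\frac{48\ell-i}{24\ell-i}\ge2^s$. Moreover,
\[
P_{48\ell}=\binom n{48\ell}q^{-48\ell}\Bigl(\frac q{q+1}\Bigr)^{\ell q}\ge48^{-48\ell}e^{-\ell}\ge e^{-187\ell}.
\]
A context has $A\ge e^{200\ell}$ independent words. The probability that none has exactly $48\ell$ agreements is at most $\exp(-e^{13})<0.01$.
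\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
Every polynomial $Q$ of degree below $\ell$ satisfies $Q(i)=\sum_{j<\ell}\lambda_j(i)Q(j)$. So \eqref{eq:g} gives
\begin{equation}\label{eq:moments}
\sum_{j=0}^nP_j\,g(j)Q(j)=0 .
\end{equation}
Let $\bar g(z)=g(Z(z,0))$, so that $g_z(\vartheta)=\bar g(z-\vartheta)$. Consider a character of $\Omega$ that is nontrivial in exactly the positions of a set $I$, and call $|I|$ its weight. Given the set of zeros of a uniform $z$, the character has conditional mean
\[
\prod_{i\in I}\Bigl(\bigl(1+\tfrac1q\bigr)\mathbf 1\{z_i=0\}-\tfrac1q\Bigr).
\]
Given only that $z$ has $j$ zeros, a product of $k$ distinct indicators has mean $\binom jk/\binom nk$. Hence the conditional mean of the character is a polynomial in $j$ of degree at most $|I|$, and this polynomial depends only on $|I|$.

It follows that the Fourier coefficients of $\bar g$ depend only on the weight. By \eqref{eq:moments}, they vanish for weights below $\ell$. For each weight $k\ge\ell$ there are $\binom nkq^k\ge q^\ell$ characters. By Parseval's identity, every squared coefficient is therefore at most $\|\bar g\|^2q^{-\ell}\le dq^{-\ell}$. The function $z\mapsto\ip\chi{g_z}$ is the convolution of $\chi$ and $\bar g$, so a second use of Parseval's identity proves the claim.
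\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:view}]
We fix $\omega$ in Steps 1--3.

\textbf{Step 1: Product structure.}
Let $\varpi$ be a transcript that can occur. For any $y^m\in\{\pm1\}^T$, run agent $m$ on these signs while feeding it the server messages recorded in $\varpi$. Let $a^{m,t}_\varpi$ be its action at the exit step of episode $t$. This depends only on $y^{m,1},\dots,y^{m,t-1}$. Let $\mathcal R_m^\varpi$ be the set of $y^m$ for which the agent sends exactly the messages recorded in $\varpi$. Induction over the exchanges gives
\[
\{\Pi=\varpi\}=\mathcal R_1^\varpi\times\dots\times\mathcal R_M^\varpi,
\]
and $a^{m,t}=a^{m,t}_\varpi$ on this event. So, under $\PP_0$ and given $(\vartheta,\Pi)$, the vectors $y^m$ are independent, and $L_m$ depends only on $y^m$. This proves the formula for $L_m'$.

For $I\subseteq[M]$, the product $\prod_{m\in I}L_m$ is the density of the process in which only the agents in $I$ receive biased signs. Hence $\E_0\prod_{m\in I}(1+\delta_m)=1$. Taking $|I|=1$ and $|I|=2$ yields
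\begin{equation}\label{eq:orth}
\E_0\delta_m=0,\qquad \E_0[\delta_m\delta_{m'}]=0\quad(m\ne m').
\end{equation}

\textbf{Step 2: Higher-order terms.}
Let $L_{m,t}$ be the product of the first $t$ factors of $L_m$, and let $X_m=\sum_ty^{m,t}f_{m,t,a^{m,t}}(\vartheta)$. Under $\PP_0$, each sign is fair given everything drawn before it. Also $f_{m,t,a}^2\le\kappa/T$. Therefore $\E_0(L_{m,t}-1)^2\le e^\kappa-1\le2\kappa$. The sum
\[
L_m-1-X_m=\sum_t(L_{m,t-1}-1)\,y^{m,t}f_{m,t,a^{m,t}}(\vartheta)
\]
has orthogonal terms, so $\E_0(L_m-1-X_m)^2\le2\kappa^2$.

\textbf{Step 3: The first-order term.}
Define
\[
\Lambda=\max_m\sup_{\|\chi\|=1}\sum_{t=1}^T\sum_{a=1}^A\ip\chi{f_{m,t,a}}^2,
\qquad
h_m^\varpi(\vartheta)=\E_0[X_m\mid\vartheta,\Pi=\varpi].
\]
For a function $\chi$ of unit norm,
\[
\ip\chi{h_m^\varpi}=\E_0\Bigl[\sum_ty^{m,t}\ip\chi{f_{m,t,a^{m,t}_\varpi}}\ \Big|\ y^m\in\mathcal R_m^\varpi\Bigr].
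\]
Here $\varpi$ is fixed, so the coefficient of $y^{m,t}$ depends only on earlier signs of agent $m$. Its square is at most the constant $\sum_a\ip\chi{f_{m,t,a}}^2$. By $\cosh x\le e^{x^2/2}$, the sum satisfies the hypothesis of Lemma~\ref{lem:cond} with $v=\Lambda$. Taking the supremum over $\chi$ and summing over agents gives
\[
\sum_m\|h_m^\varpi\|^2\le2\Lambda\sum_m\log\frac1{\PP_0(\mathcal R_m^\varpi)}=2\Lambda\log\frac1{\PP_0(\Pi=\varpi)} .
\]
A transcript is a list of at most $B$ bits. Each bit is specified by its value, direction, agent, episode and step, and by a flag that marks the start of an exchange. There are thus at most $(9MTH)^B$ transcripts, and $\Pi$ has entropy at most $B\log(9MTH)$. Averaging over $\varpi$ and using Step 2, we obtain
\begin{equation}\label{eq:delta}
\sum_m\E_0[\delta_m^2\mid\omega]\le4\Lambda B\log(9MTH)+4M\kappa^2 .
\end{equation}

\textbf{Step 4: Averaging over the contexts.}
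The number $\Lambda$ is the norm of a block-diagonal operator of dimension $M|\Omega|$, whose $m$th block is $\sum_{t,a}f_{m,t,a}\otimes f_{m,t,a}$. The summands are independent and have norm at most $d\epsilon^2$. Lemmas~\ref{lem:tropp}, \ref{lem:valid} and~\ref{lem:spec} give
\[
\E\Lambda\le d\epsilon^2\Bigl(\frac{2TA}D+d+\log M\Bigr)
\le\frac{4d^2H^2\rho\log(9MTH)}{M\min\{T,D\}} .
\]
With \eqref{eq:budget} and \eqref{eq:delta}, this yields $\sum_m\E_0\delta_m^2\le16c+10^{-4}\le0.002$.

\textbf{Step 5: Conclusion.}
Consider the inequalities
\[
\Bigl|\sum_{m'\ne m}\delta_{m'}\Bigr|\le\frac14,\qquad \sum_{m'}\delta_{m'}^2\le\frac14,\qquad L_m\ge\frac12 .
\]
By \eqref{eq:orth}, Step 2 and Markov's inequality, they all hold except with probability $20\cdot0.002+8\kappa\le0.08$. When they hold, $|\delta_{m'}|\le1/2$, so $\log(1+\delta_{m'})\ge\delta_{m'}-\delta_{m'}^2$. Thus $L_m'\ge e^{-1/2}/2\ge1/4$.
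\end{proof}

\section{Proof of Theorems~\ref{thm:upper} and~\ref{thm:raw}}\label{app:upper}

The regret is always at most $2N$, so we may assume $\zeta<1$. Let $\bar y_m(x,a)\in[0,2]$ be the expected total reward of agent $m$ after action $a$ at initial state $x$. Put $w=\theta_1+\int r_{1,2}\,d\mu_1$. Definition~\ref{def:mis} gives $|r_{m,2}-r_{1,2}|\le2\xi$, and hence
\[
\|w\|\le2\sqrt d,\qquad |\bar y_m(x,a)-\ip{\phi(x,a)}w|\le4\xi .
\]
Let $\mathcal B$ be the ball of radius $N^{-1/2}$ about $w$. It lies in the initial ellipsoid, and every $w'\in\mathcal B$ satisfies $|\bar y_m-\ip\phi{w'}|\le\zeta$. In a round with center $\hat w$, define
\[
e(x)=\max_{a\in\mathcal P(x)}|\ip{\phi(x,a)}{w-\hat w}| .
\]
Call a round \emph{certified} if it ends with a test that no $u$ passes.

\subsection{Supporting Lemmas}

\begin{lemma}[Counting]\label{lem:count}
The following statements hold in every run.
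\begin{enumerate}
\item[(a)] Every episode has class at most $8\iota$.
\item[(b)] A round has at most $2(\nu_j+M)$ episodes and $2M$ signals of class $j$. The tested class satisfies $1\le\sigma\le\eta^p\nu\min\{1,W_j\}$.
\item[(c)] In a certified round, the tested class is $0$.
\item[(d)] At most $\iota/\eta$ rounds are uncertified, and there are at most $2\iota/\eta^2$ rounds.
\end{enumerate}
\end{lemma}

\begin{lemma}[Valid cuts and accurate rounds]\label{lem:good}
With probability at least $1-1/N$, every ellipsoid contains $\mathcal B$, the limit on cuts is never exceeded, and the class-$0$ episodes of every certified round satisfy
\begin{equation}\label{eq:cert}
\sum_{i=1}^\nu e(x_i)\le4A^{1/p}\zeta\nu .
\end{equation}
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:raw}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We sum the regret of each episode conditional on its past and its initial state. The failure event of Lemma~\ref{lem:good} contributes at most $2$, so we work on its complement.

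Since $w\in\mathcal E$, a maximizer of $\ip{\phi(x,a)}w$ is plausible. In class $j$, the range of $\ip{\phi(x,a)}{\cdot}$ over $\mathcal E$ is an interval of length at most $2W_j$ for each plausible $a$, and any two of these intervals meet. So each plausible action is within $4W_j$ of the maximum under $w$. The greedy action is within $2e(x)$ of it. Passing from $\ip\phi w$ to $\bar y_m$ adds at most $2\zeta$. Hence a class-$j$ episode has regret at most $\min\{2,5W_j\}$, and a class-$0$ episode also has regret at most
\[
4\eta W_0+2e(x)+2\zeta=6\zeta+2e(x).
\]

We now use Lemma~\ref{lem:count} on three groups of episodes. By \eqref{eq:cert}, class-$0$ episodes in certified rounds contribute at most $(6+8A^{1/p})\zeta N$. Class-$0$ episodes in other rounds contribute at most
\[
\frac\iota\eta\cdot2(\nu_0+M)\min\{2,5W_0\}=\mathcal O(\zeta N+M\iota/\eta).
\]
A class $j\ge1$ contributes $\mathcal O(\eta^{-2p-4}\iota/\zeta+M)$ in one round, because $\min\{1,W_j\}\ge\zeta$. Over all classes and rounds, this is
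\[
\mathcal O\bigl(\eta^{-2p-6}\iota^3/\zeta+M\iota^2/\eta^2\bigr)=\mathcal O(\zeta N+Md^4\iota^2).
\]
Substituting the value of $\zeta$ gives the regret bound.

For the communication cost, there are $\mathcal O(d^4\iota)$ rounds. In each round, the signals use $\mathcal O(M\iota^2)$ bits, and the vector $\bar u$ uses $\mathcal O(d\log d)$ bits per agent. Each agent uploads $\mathcal O(d^p)$ numbers. By Lemma~\ref{lem:cut}, both $\|\hat w\|$ and $W_j$ are $e^{\mathcal O(\iota)}$. So these numbers have magnitude $e^{\mathcal O(\iota)}$ and need precision $e^{-\mathcal O(p\iota)}$, and each takes $\mathcal O(p\iota)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:raw}]
Run Algorithm~\ref{alg} with $p=2$, changing only the test for class $0$. For this test the agents upload their trajectories. Let $\mathcal N$ be an $\eta$-net of the unit ball with $|\mathcal N|\le(3/\eta)^d\le e^{5d\iota}$. For $u\in\mathcal N$, let $a(i)$ maximize $|\ip{\varphi_{i,a}}u|$ over $\mathcal P(x_i)$, and let $s_i\in\{\pm1\}$ be the sign of that inner product. The server applies \eqref{eq:test} to all $u\in\mathcal N$, with
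\[
\gamma(u)=\sum_is_i\varphi_{i,a(i)},\quad
\tilde b[u]=\sum_is_i\bigl(\hat Y_{i,a(i)}-\ip{\phi(x_i,a(i))}{\hat w}\bigr),\quad
\Gamma(u)=\zeta\nu+\sigma .
\]
The noise in $\tilde b[u]$ is a sum of martingale differences bounded by $2A/\eta$. Apply Lemma~\ref{lem:pinelis} with $x=10d\iota$, and take a union bound over rounds, values of $\nu$ and points of $\mathcal N$. Except with probability $1/N$, the noise is always at most $(2A/\eta)\sqrt{20\nu d\iota}\le\sigma$. The model error contributes at most $\zeta\nu$. Thus \eqref{eq:conf} below holds for the new test, and the cuts preserve $\mathcal B$ exactly as in Step 2 of the proof of Lemma~\ref{lem:good}.

In a certified round, write $w=\hat w+Uv$ and choose $u\in\mathcal N$ within $\eta$ of $v$. Then $W_0\ip{\gamma(u)}v\le2\Gamma(u)\le4\zeta\nu$, by Lemma~\ref{lem:count}(b). On the other hand,
\[
s_i\ip{\varphi_{i,a(i)}}v\ge\max_{a\in\mathcal P(x_i)}|\ip{\varphi_{i,a}}v|-2\eta .
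\]
Therefore $\sum_ie(x_i)\le6\zeta\nu$. Using this in place of \eqref{eq:cert} in the preceding proof gives the theorem.
\end{proof}

\subsection{Proof of Supporting Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
(a) There are at most $12d^2\iota$ cuts, so $\|U\|\le3\sqrt d\,e^{3\iota}\le e^{4\iota}$ by Lemma~\ref{lem:cut}. Since $W_0\ge e^{-\iota}$, the class is at most $\lceil5\iota/\log2\rceil\le8\iota$.

(b) Put $k=\lceil\nu_j/M\rceil$. Before the last episode index of a round, class $j$ has fewer than $M$ signals, and each agent has at most $k-1$ unreported episodes. The last index adds at most $M$ episodes and $M$ signals. So there are at most $2Mk\le2(\nu_j+M)$ episodes. (If communication has stopped, we count only the episodes played before it stopped.)

The tested class has $\nu\ge Mk\ge\nu_j$. The definition of $\zeta$ gives $\nu_0\ge\eta^{-2p-4}\iota/\zeta^2$. Hence $\nu\ge\eta^{-2p-4}\iota/\min\{1,W_j\}^2$ for every $j\ge0$, which is the claimed upper bound on $\sigma$.

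(c) Suppose that the tested class is $j\ge1$. Each episode then has a plausible action with $\|\varphi_{i,a}\|>1/2$. By the power-mean inequality, some coordinate vector $u$ satisfies
\[
X:=G[u]\ge\nu(4d)^{-p/2}.
\]
Since $p-1$ is odd, we may replace $u$ by $-u$ to ensure $\tilde b[u]\ge0$. By (b), $1\le\eta^p\nu\le(2\sqrt d\,\eta)^pX\le\eta X$. Hence $\tilde G[u]+1\le2X$ and $\|\gamma(u)\|\ge\tilde G[u]\ge X/2$. Also $\zeta/W_j\le\eta/2$ and $(\nu A/X)^{1/p}\le2d$. Therefore
\[
\frac{\Gamma(u)}{W_j}\le2d\eta X+\eta X\le\frac X{16d}\le\frac{\|\gamma(u)\|}{8d},
\]
and $u$ passes the test.

(d) All but at most two uncertified rounds end with a cut, and $12d^2\iota+2\le\iota/\eta$. By (c), there are at most $N/\nu_0\le\iota/\eta^2$ certified rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
\textbf{Step 1: Concentration.}
Order the episodes by time and then by agent. The round and class of an episode are determined before its action is drawn. So, for a fixed round index and class, the tensors
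\[
\sum_{a\in\mathcal P(x_i)}\bigl(\hat Y_{i,a}-\bar y_{m_i}(x_i,a)\bigr)\varphi_{i,a}^{\otimes(p-1)}
\]
form a martingale difference sequence, which we pad with zeros. Here $m_i$ is the agent that plays episode $i$. Their norms are at most $4A/\eta$. Apply Lemma~\ref{lem:pinelis} with $x=5\iota$, and take a union bound over at most $T$ rounds, $8\iota+1$ classes and $N$ values of $\nu$. With probability at least $1-1/N$, every partial sum has norm at most $(4A/\eta)\sqrt{10\nu\iota}\le\sigma-2$. We work on this event.

Let $w'=\hat w+Uv\in\mathcal B\cap\mathcal E$ and $\|u\|\le1$. Then $\ip{\phi(x_i,a)}{w'-\hat w}=W_j\ip{\varphi_{i,a}}v$. By H\"older's inequality, the model error changes $b[u]$ by at most
\[
\zeta\sum_{i,a}|\ip{\varphi_{i,a}}u|^{p-1}\le\zeta(\nu A)^{1/p}G[u]^{1-1/p}.
\]
Rounding adds at most $2$, and $G[u]\le\tilde G[u]+1$. Hence
\begin{equation}\label{eq:conf}
\bigl|\tilde b[u]-W_j\ip{\gamma(u)}v\bigr|\le\Gamma(u).
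\end{equation}

\textbf{Step 2: Cuts preserve $\mathcal B$.}
If $u$ passes \eqref{eq:test}, then \eqref{eq:conf} gives $\ip{\gamma(u)}v\ge-\|\gamma(u)\|/(8d)$. Thus $\ip{\bar u}v\ge-1/(4d)$. By Lemma~\ref{lem:cut} and induction, $\mathcal B$ survives every cut that the test calls for. After $k$ such cuts, comparing volumes gives
\[
e^{-k/(12d)}\ge(3\sqrt{dN})^{-d}\ge e^{-d\iota},
\]
so $k\le12d^2\iota$.

\textbf{Step 3: Certified rounds.}
Write $w=\hat w+Uv$ and put $X=\tilde G[v]+1\ge G[v]$. The vector $u=v$ fails the test, so either $\gamma(v)=0$ or $\tilde b[v]\le\Gamma(v)$. Since $\ip{\gamma(v)}v=\tilde G[v]$, in both cases \eqref{eq:conf} gives $W_0\tilde G[v]\le2\Gamma(v)$. By Lemma~\ref{lem:count}(b),
\[
X\le2\eta(\nu A)^{1/p}X^{1-1/p}+3\eta^p\nu .
\]
If $X>(4\eta)^p\nu A$, the right side is less than $X/2+3X/16$, a contradiction. Therefore
\[
\sum_ie(x_i)^p\le W_0^p\,G[v]\le(4\zeta)^p\nu A,
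\]
and H\"older's inequality gives \eqref{eq:cert}.
\end{proof}

\section{Proof of Theorem~\ref{thm:trade}}\label{app:trade}

\begin{proof}
\textbf{Upper bound.}
Take $p=2\lceil\log A/\log\alpha\rceil$, so that $A^{1/p}\le\sqrt\alpha$. If $C'$ is large enough, the absolute constant in Theorem~\ref{thm:upper} is also at most $\sqrt\alpha$. Algorithm~\ref{alg} is then $(\alpha,d^{\mathcal O(p)})$-efficient.

\textbf{Lower bound.}
Suppose that an algorithm is $(\alpha,S)$-efficient, and put $\bar S=\max\{S,d\}$. By the choice of $C'$, we may assume that $\bar S$ exceeds any given absolute constant. Take
\[
H=2,\qquad \rho=\bar S^4,\qquad M=\lceil\bar S^{11}\rceil,\qquad T=\lceil\bar S^{20}\rceil .
\]
Then $M\ge C(dH^2\rho)^2$, $\iota=\mathcal O(\log\bar S)$ and $\xi MT=\bar S^2\sqrt{MT}$. Each $\mathcal M_\vartheta$ is single-decision, so the regret on it is at most
\[
\alpha\xi MT+2\bar S\sqrt{MT}\,\iota^3\le(\alpha+1)\xi MT<\alpha\xi H^2MT .
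\]
By Theorem~\ref{thm:lower}, the value $B=\bar SM^2\iota^3$ must violate \eqref{eq:budget}. This gives
\[
\min\{T,D\}=\mathcal O(\bar S^{18}\log^5\bar S),\qquad\text{so}\quad \min\{T,D\}\le\bar S^{19}.
\]
Since $T>\bar S^{19}$, we conclude that $\bar S\ge D^{1/19}$. For $C'>19/c$ we have $D^{1/19}>d$. Hence $S=\bar S\ge d^{\,c\log A/(19\log\alpha)}$.
\end{proof}

\end{document}
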